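# The Number of Narrow-Field Cameras Needed for Angle Rigidity in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines, up to absolute constants, the worst-case number of robots that must observe teammates for a generically placed team of $N$ robots in $\mathbb R^3$ to be *infinitesimally angle rigid* (IAR). Each camera can be aimed freely and has unlimited range, but sees only a cone of half-angle $\varphi\le\pi/2$. Let $M\le 17/\varphi^2$ be the number of such cones needed to cover all directions. If no ten robots lie on a quadric and $N\ge 10M(M+1)$, then $7M+4$ suitably chosen cameras suffice. For generic positions, $16M$ cameras suffice as soon as $N\ge 41M$. In both cases the angles also determine the positions globally, up to similarity. Conversely, the order $\varphi^{-2}$ cannot be improved, either for the number of cameras or for the team size.

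## I. Introduction

Cameras in a multi-robot system serve two competing purposes: localizing the team and observing the environment. Estimators based on bearing rigidity in $\mathrm{SE}(3)$ require every robot to observe two teammates [2], so they commit all $N$ cameras to the first purpose.

Presenza, Colombo, Mas and Giribet [1] removed this requirement. Their pose observer needs a directed sensing graph that is IAR, and it allows *free robots*, which observe at most one teammate, provided that these move in a persistently exciting way. In their first simulation, two *sensing robots* observe the whole team and all other cameras are released. The same authors treat switching graphs in [2], and give a controller that moves the robots to preserve IAR under field-of-view constraints. Graphical conditions for angle rigidity are studied in [3].

A basic question remains: *if the mission dictates the positions and the field of view is limited, how many cameras does angle rigidity actually release?* The two-observer graph can require a $180^\circ$ field of view. For narrower cameras, it is not evident that any aiming yields IAR. A robot that appears alone in an image contributes no angle, and the observers must themselves be localized. Even for visibility alone, the greedy covering argument only gives a bound of order $\varphi^{-2}\log N$.

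Related aiming problems are known in computational geometry. Floodlights at given points can be aimed to cover the plane if their angles are large enough [4], [5], and planar $60^\circ$ antennas can be aimed to form a connected network [6]. These results give coverage or connectivity, but not rigidity.

We show that the answer has order $\varphi^{-2}$, independently of $N$. Thus, a bounded *total solid angle* suffices, however narrow the individual cameras are. For cameras of unlimited range, and with $M\le17/\varphi^2$ as in the abstract, we prove the following.

*(a)* If no ten robots lie on a quadric and $N\ge10M(M+1)$, then $7M+4$ sensing robots suffice for both IAR and global uniqueness (Theorem 4.1).

*(b)* For generic positions and $N\ge41M$, the same holds with $16M$ sensing robots (Theorem 4.5).

*(c)* For large $N$, some generic teams need at least $2/\sin^2\varphi$ sensing robots. For $4\le N\le1/(4\varphi^2)$, some generic teams cannot measure a single angle (Theorem 5.1).

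In particular, the narrowest cone with which every generic team of $N$ robots can be made IAR has half-angle of order $N^{-1/2}$. We are not aware of earlier bounds on either quantity.

Several tools are adapted from earlier work. Lemma 3.2 is the weighted-partition argument behind floodlight theorems and constrained least-squares clustering [4], [7]. Lemmas 3.3 and 3.4 are versions, for unsigned angles, of classical facts about critical quadrics in computer vision [8], [9]. The edge count in Theorem 4.5 is modeled on body-bar rigidity [10], [11].

Section II introduces the model, and Section III develops the building blocks of the sensing graph. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

### A. Notation

A *similarity* is a map $x\mapsto cRx+t$ with $c>0$, $R\in\mathrm O(3)$ and $t\in\mathbb R^3$. A *similarity field* is a map $x\mapsto cx+\theta\times x+t$ with $c\in\mathbb R$ and $\theta,t\in\mathbb R^3$. A *quadric* is the zero set of a nonzero polynomial of degree at most two. A spherical cap of angular radius $r$ occupies the fraction $\sin^2(r/2)$ of $\mathbb S^2$, and

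$$\sin^2(x/4)\ge x^2/17,\qquad 0\le x\le\pi/2. \tag{1}$$

### B. Robot and Network Models

The robots $\mathcal V=\{1,\dots,N\}$ have distinct positions $\boldsymbol p=[p_i]_{i\in\mathcal V}$ in a fixed frame. Write $p_{ij}=p_j-p_i$ and $u_{ij}=p_{ij}/\|p_{ij}\|$. In a directed graph $\mathcal G$ on $\mathcal V$, robot $i$ *observes* its set $\mathcal O_i$ of outgoing neighbors. It measures $\alpha_{ijk}=u_{ij}^\top u_{ik}$ for every pair $\{j,k\}\subseteq\mathcal O_i$. As in [1], robot $i$ is *sensing* if $|\mathcal O_i|\ge2$, and *free* otherwise.

Fix $\varphi\in(0,\pi/2]$. The graph is *feasible* at $\boldsymbol p$ if each robot $i$ has a camera axis $n\in\mathbb S^2$ such that

$$n^\top u_{ij}>\cos\varphi,\qquad\forall j\in\mathcal O_i .$$

Occlusions and range limits are not modeled; see, however, Remark 4.4.

Let $M$ be the least number of open caps of radius $\varphi$ that cover $\mathbb S^2$, and let $n_1,\dots,n_M$ be the centers of such a cover. A maximal $\varphi$-separated set gives a cover, and the open caps of radius $\varphi/2$ around its points are disjoint. Hence $M\le17/\varphi^2$ by (1). We will use the following pigeonhole property:

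**(P1)** If $|W|>mM$ and $i\notin W$, then $i$ can observe $m+1$ robots of $W$ simultaneously.

### C. Angle Rigidity Theory

Let $\boldsymbol\alpha_{\mathcal G}(\boldsymbol p)$ stack the measured angles, and let $A_{\mathcal G}(\boldsymbol p)$ be its differential. A configuration $\boldsymbol p'$ is *equivalent* to $\boldsymbol p$ if its edges have nonzero length and $\boldsymbol\alpha_{\mathcal G}(\boldsymbol p')=\boldsymbol\alpha_{\mathcal G}(\boldsymbol p)$. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every configuration is generic.

**Definition 2.1.** A set $W\subseteq\mathcal V$ is *infinitesimally fixed* if, for each $\boldsymbol v\in\operatorname{Null}A_{\mathcal G}(\boldsymbol p)$, some similarity field $T$ satisfies $v_i=T(p_i)$ on $W$. It is *globally fixed* if, for each equivalent $\boldsymbol p'$, some similarity $\Phi$ satisfies $p_i'=\Phi(p_i)$ on $W$. The framework $(\mathcal G,\boldsymbol p)$ is IAR if $\mathcal V$ is infinitesimally fixed, and *globally angle rigid* (GAR) if $\mathcal V$ is globally fixed.

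Statements about "fixed" sets hold for each of the two meanings separately. Adding edges keeps a set fixed, so additional robots in an image do no harm. Since similarities and similarity fields are affine, we also have:

**(P2)** If two fixed sets share four non-coplanar robots, their union is fixed.

The next lemma recovers a camera frame from its angles; compare [2, Thm. 1].

**Lemma 2.2.** Let $Y\subseteq\mathcal O_i$ be such that $\{p_{ij}\}_{j\in Y}$ spans $\mathbb R^3$. If $\boldsymbol v\in\operatorname{Null}A_{\mathcal G}(\boldsymbol p)$, there exist $\theta_i\in\mathbb R^3$ and $\mu_{ij}\in\mathbb R$ with

$$v_j-v_i=\theta_i\times p_{ij}+\mu_{ij}p_{ij},\qquad j\in Y. \tag{2}$$

If $\boldsymbol p'$ is equivalent to $\boldsymbol p$, there exist $R_i\in\mathrm O(3)$ and $\mu_{ij}>0$ with

$$p'_j-p'_i=\mu_{ij}R_ip_{ij},\qquad j\in Y. \tag{3}$$

*Proof.* Let $U$ have columns $u_{ij}$, $j\in Y$. The Gram matrix $U^\top U$ determines $U$ up to $\mathrm O(3)$, which gives (3). Along $\boldsymbol v$, we have $U^\top\dot U+\dot U^\top U=0$. Since $U^\top$ is injective, $\dot U$ vanishes on $\operatorname{Null}U$, so $\dot U=\Omega U$ for some matrix $\Omega$. Then $U^\top(\Omega+\Omega^\top)U=0$, so $\Omega$ is skew-symmetric, which gives (2). ∎

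## III. Sensing Graph Design

The design divides the team into $M$ groups, each of which fits in the images of several observers. Large groups are triangulated by these observers. Robots in small groups use their own cameras.

### A. Assumptions

**Assumption 3.1** (General position). For a given integer $s$ with $10\le s\le N$, no $s$ robots lie on a quadric.

Generic configurations satisfy this with $s=10$. Quadrics form a nine-parameter family, and lying on a given quadric costs each robot one degree of freedom. Hence the assumption fails only on a set of codimension at least $s-9$.

Any $s-3$ coplanar robots, together with three others, would lie on a pair of planes. Therefore, Assumption 3.1 implies:

**(P3)** Any $s-3$ robots include four that are not coplanar.

### B. Camera Assignment

**Lemma 3.2.** Let $P$ be any set of $hM$ robots, $h\ge1$. There are partitions $P=D_1\cup\dots\cup D_M$ and $\mathcal V\setminus P=Y_1\cup\dots\cup Y_M$, with $|D_a|=h$ and $Y_a$ possibly empty, such that

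$$n_a^\top u_{ij}>\cos\varphi,\qquad\forall i\in D_a,\ j\in Y_a .$$

*Proof.* Among the partitions of $P$ into sets of size $h$, choose one that minimizes $\sum_a\sum_{i\in D_a}n_a^\top p_i$. Give each ordered pair $(a,b)$ of indices the length

$$\ell_{ab}=\min_{i\in D_a}(n_b-n_a)^\top p_i .$$

No directed cycle has negative length, since otherwise a cyclic exchange of robots would lower the sum. Thus, the shortest-path distances $w_a$ from index $1$ satisfy $w_b-w_a\le\ell_{ab}$. That is,

$$n_a^\top p_i-w_a\le n_b^\top p_i-w_b,\qquad\forall i\in D_a,\ \forall b. \tag{4}$$

Place each $j\notin P$ in a set $Y_a$ for which $n_a^\top p_j-w_a$ is largest. Subtracting (4) gives $n_a^\top p_{ij}\ge n_b^\top p_{ij}$ for all $i\in D_a$ and all $b$. Since the caps cover $\mathbb S^2$, some $b$ satisfies $n_b^\top u_{ij}>\cos\varphi$, and the claim follows. ∎

We will use the fact that *every* robot of $D_a$ can observe *all* of $Y_a$.

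### C. Triangulation and Resection

**Lemma 3.3** (Triangulation). Let Assumption 3.1 hold. Suppose that four non-coplanar robots $X$ all observe a set $Y\subseteq\mathcal V\setminus X$ with $|Y|\ge s-2$. Then $X\cup Y$ is fixed.

*Proof.* Label $X=\{1,2,3,4\}$, place the origin at $p_1$, and put $d=p_2$. By (P3), $Y$ is not coplanar, so Lemma 2.2 applies to each observer.

*Step 1:* Let $\boldsymbol v\in\operatorname{Null}A_{\mathcal G}(\boldsymbol p)$. After subtracting a similarity field, we may assume $v_1=\theta_1=0$. For $y=p_j$, $j\in Y$, equation (2) gives

$$\mu_{1j}y-\mu_{2j}(y-d)=v_2+\theta_2\times(y-d). \tag{5}$$

Hence the polynomial $(d\times y)^\top(v_2+\theta_2\times(y-d))$ vanishes on $Y$. It also vanishes at $y=0$ and $y=d$, so it is identically zero by Assumption 3.1. Its quadratic part is

$$(d^\top\theta_2)\|y\|^2-(d^\top y)(\theta_2^\top y).$$

Taking $y\perp d$ gives $d^\top\theta_2=0$, and then $\theta_2=0$. The linear part now gives $v_2=c_2d$ for some $c_2\in\mathbb R$. By (5), $v_j=c_2p_j$ for every $j\in Y$ off the line $p_1p_2$.

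Observers $3$ and $4$ give constants $c_3,c_4$ in the same way. Some robot of $Y$ lies off the plane of any three observers, so $c_2=c_3=c_4$. Each robot of $Y$ lies on at most one of the lines $p_1p_m$, $m=2,3,4$. Hence $v_j=c_2p_j$ throughout $X\cup Y$.

*Step 2:* Let $\boldsymbol p'$ be equivalent to $\boldsymbol p$. After applying an isometry to $\boldsymbol p'$, we may assume $p_1'=0$ and $R_1=I$. With $t=p_2'$ and $R=R_2$, equation (3) gives

$$\mu_{1j}y-\mu_{2j}R(y-d)=t. \tag{6}$$

If $t=0$, the components of $y\times R(y-d)$ vanish on $Y$ and at $0$ and $d$, hence identically. Their linear parts then give $Rd=0$, which is impossible. So $t\ne0$.

In the same way, $t^\top(y\times R(y-d))$ vanishes identically. Thus, for all $y$,

$$t^\top(y\times Rd)=0,\qquad t^\top(y\times Ry)=0. \tag{7}$$

The first identity gives $Rd\parallel t$. Polarizing the second at $(y,d)$ and using the first gives $(t\times d)^\top Ry=0$, so $t=c_2d$ for some $c_2\neq0$. Therefore $Rd=\pm d$, and $R$ preserves $d^\perp$. On that plane, the second identity says $y\times Ry=0$, so $R$ acts there as $\pm I$. Projecting (6) onto $d^\perp$, for a robot off the line $p_1p_2$, shows that the sign is positive and that $\mu_{1j}=\mu_{2j}$.

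The argument applies to any two observers $l,m$. It shows that $R_l^\top R_m\in\{I,\sigma_{lm}\}$, where $\sigma_{lm}$ is the reflection across $p_{lm}^\perp$.

*Step 3:* Suppose that $R_2=\sigma_{12}$. If $R_3=I$, then $\sigma_{23}=R_2^\top R_3=\sigma_{12}$. If $R_3=\sigma_{13}$, then $R_2^\top R_3$ has determinant one and so equals $I$, giving $\sigma_{12}=\sigma_{13}$. In both cases robots $1,2,3$ are collinear, a contradiction.

Hence $R_2=I$, and likewise $R_3=R_4=I$. Now (6) gives $p_j'=c_2p_j$ for every $j\in Y$ off the line $p_1p_2$, with $c_2=\mu_{1j}>0$. We conclude as in Step 1. ∎

**Lemma 3.4** (Resection). Let Assumption 3.1 hold. If $W$ is fixed and $i\notin W$ observes at least $s-1$ robots of $W$, then $W\cup\{i\}$ is fixed.

*Proof.* Place the origin at $p_i$, and normalize so that $v_j=0$, respectively $p_j'=p_j$, on $W$. Lemma 2.2 applies by (P3). Therefore,

$$y\times(v_i+\theta_i\times y),\qquad\text{respectively}\qquad(y-p_i')\times R_iy,$$

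vanishes at the observed robots of $W$ and at $y=0$. By Assumption 3.1, it vanishes identically. Its linear part gives $v_i=0$, respectively $p_i'=0$. ∎

## IV. Rigidity Analysis

### A. Teams in General Position

**Theorem 4.1.** Let $\boldsymbol p$ satisfy Assumption 3.1, and let $N\ge sM(M+1)$. Then there is a feasible graph $\mathcal G$ with at most $(s-3)M+4$ sensing robots such that $(\mathcal G,\boldsymbol p)$ is IAR and GAR.

*Proof. Step 1:* Apply Lemma 3.2 with $h=s-3$ and any $P$. Since $N-(s-3)M>(s-2)M^2$, some group $Y^*=Y_a$ has more than $(s-2)M$ robots. By (P3), $D_a$ contains four non-coplanar robots $X$. Let them observe $Y^*$. By Lemma 3.3, the set $W=X\cup Y^*$ is fixed.

*Step 2:* Apply Lemma 3.2 again with $h=s-3$, now taking $P\subseteq Y^*$. Delete the robots of $W$ from the resulting groups $Y_a$.

If $|Y_a|\ge s-2$, let four non-coplanar robots of $D_a\subseteq W$ observe $Y_a$. By Lemma 3.3 and (P2), $Y_a$ can be added to the fixed set.

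If $|Y_a|\le s-3$, let each robot of $Y_a$ observe $s-1$ robots of $Y^*$, which is possible by (P1). By Lemma 3.4, these robots can also be added.

Thus $\mathcal V$ is fixed. The three kinds of observers belong to the disjoint sets $X$, $Y^*$ and $\mathcal V\setminus W$, so no camera is aimed twice. Each group in Step 2 uses at most $s-3$ cameras. ∎

The theorem also applies to moving teams. Recall that a non-coplanar framework is IAR exactly when $\lambda_8$, the eighth smallest eigenvalue of $A_{\mathcal G}^\top A_{\mathcal G}$, is positive [1].

**Corollary 4.2.** Let $N\ge sM(M+1)$. Let $\boldsymbol p(t)$, $t\in[0,T]$, be continuous, collision-free, and satisfy Assumption 3.1 at all times. Then there is a schedule of feasible graphs with finitely many switches, each graph having at most $(s-3)M+4$ sensing robots, along which $\lambda_8$ is bounded away from zero.

*Proof.* Feasibility with given axes is an open condition, and $\lambda_8$ is continuous. So the graph that Theorem 4.1 provides at time $t$ remains feasible, with $\lambda_8$ bounded away from zero, on an interval around $t$. Finitely many such intervals cover $[0,T]$. ∎

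For $s=11$, the excluded configurations have codimension at least two. Hence any $C^1$ trajectory avoids them after almost every constant offset in $\mathbb R^{3N}$.

**Remark 4.3.** If the robots share a common velocity and hold their camera axes, one graph from Theorem 4.1 serves for all time. Assumptions 3.1–3.3 of [1] then hold, with any sensing robot as the anchor. Suppose that the remaining hypotheses of [1, Thm. 4.2] also hold, including the anchor's two distance measurements, persistent excitation and a large position gain. Then the observer of [1] recovers all $N$ poses, locally and exponentially, from at most $(s-3)M+4$ cameras.

**Remark 4.4.** Suppose that the cameras have range $r$ and that Assumption 3.1 holds. Let the team split into $m$ cells of at least $sM(M+1)$ robots each. Assume that the cells form a rooted tree in which each cell, together with its parent if it has one, has diameter at most $r$. Apply Theorem 4.1 in each cell, and let four non-coplanar free robots of each non-root cell observe $s-1$ robots of its parent. By Lemma 3.4 and (P2), at most $m((s-3)M+8)$ sensing robots give IAR and GAR.

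### B. Teams of Optimal Size

Theorem 4.1 needs a single group with more than $(s-2)M$ robots, which is why $N$ has order $M^2$. When $N$ has order $M$, all groups may have bounded size. We then tie the groups together by individual angles, using the following lemma within the proof: *an angle cannot be preserved identically when its three points are moved by similarities that are not all equal* (Step 4 below).

**Theorem 4.5.** Let $N\ge41M$. At every configuration $\boldsymbol p$ of distinct points, there is a feasible graph $\mathcal G$ with at most $16M$ sensing robots such that $(\mathcal G,\boldsymbol q)$ is IAR and GAR for every generic $\boldsymbol q$. In particular, $(\mathcal G,\boldsymbol p)$ is IAR and GAR if $\boldsymbol p$ is generic.

*Proof. Step 1 (groups):* Apply Lemma 3.2 with $h=4$. Let $\mathcal B=\{a:|Y_a|\ge8\}$ and $B=|\mathcal B|$. Since $N-4M>7M$, we have $B\ge1$. For each $a\in\mathcal B$, let $D_a$ observe $Y_a$, and reserve a set $Z_a\subseteq Y_a$ of four robots. Put

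$$\mathcal U=\bigcup_{a\in\mathcal B}(Y_a\setminus Z_a).$$

*Step 2 (links):* A *link* is a triple $(i,j,k)$ of distinct robots of $\mathcal U$ such that $i$ can observe $j$ and $k$ simultaneously. Its *support* is the set of indices of the groups that it meets. For a family $\mathcal F$ of pairwise disjoint links and $\mathcal I\subseteq\mathcal B$, let $e(\mathcal I)$ count the links of $\mathcal F$ supported in $\mathcal I$. Choose $\mathcal F$ maximal under inclusion subject to

$$e(\mathcal I)\le8(|\mathcal I|-1),\qquad\emptyset\ne\mathcal I\subseteq\mathcal B. \tag{8}$$

For each $(i,j,k)\in\mathcal F$, let $i$ observe $j$ and $k$. By (8), $|\mathcal F|\le8(B-1)$.

Call $\mathcal I$ *tight* if (8) holds with equality. Singletons are tight. If two tight sets intersect, their union is tight, because

$$e(\mathcal I\cup\mathcal J)\ge e(\mathcal I)+e(\mathcal J)-e(\mathcal I\cap\mathcal J)\ge8(|\mathcal I\cup\mathcal J|-1).$$

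Let $\mathcal U_0\subseteq\mathcal U$ consist of the robots that belong to no link of $\mathcal F$. Then

$$|\mathcal U_0|\ge N-4M-7(M-B)-4B-24(B-1)>N-32M\ge9M .$$

Fix $i\in\mathcal U_0$, say $i\in Y_{a_0}$. Let $\mathcal I^*$ be the union of all tight sets containing $a_0$, which is tight. Put $W=\bigcup_{a\in\mathcal I^*}Y_a$.

Assign each $j\in\mathcal U_0\setminus\{i\}$ to one of the $M$ caps that contains $u_{ij}$. At most $M$ robots are alone in their caps. Any other $j$ shares its cap with some $k$, so $(i,j,k)$ is a link disjoint from those of $\mathcal F$. By maximality, adding it violates (8). Its support therefore lies in a tight set, which contains $a_0$. Hence $j\in W$, and

$$|W|\ge|\mathcal U_0|-M>8M. \tag{9}$$

*Step 3 (completion):* Let each of the following robots observe nine robots of $W$: those of $D_a\cup Y_a$ for $a\notin\mathcal B$, and those of $Z_a$ for $a\in\mathcal B\setminus\mathcal I^*$. This is possible by (9) and (P1), and it completes $\mathcal G$.

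No camera is aimed twice. Each $a\notin\mathcal B$ accounts for at most $11$ sensing robots, each $a\in\mathcal B$ for at most $8$, and the links for at most $8B$. The total is at most $16M$.

*Step 4 (a link detects unequal similarities):* For similarities $\Phi,\Phi',\Phi''$ and points $x,y,z$, write $\xi=\Phi'(y)-\Phi(x)$ and $\eta=\Phi''(z)-\Phi(x)$. Define

$$f(x,y,z)=(\xi^\top\eta)^2\|y-x\|^2\|z-x\|^2-\big((y-x)^\top(z-x)\big)^2\|\xi\|^2\|\eta\|^2 .$$

This polynomial vanishes whenever moving the three points by the three maps preserves the angle at $x$. We claim that $f\not\equiv0$ unless the maps coincide.

By symmetry, suppose that $\Phi'\ne\Phi$. Choose $x$ with $\xi_0=\Phi'(x)-\Phi(x)\ne0$, and then $z\ne x$ with $\eta\ne0$. If $f\equiv0$, substitute $y=x+\varepsilon u$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. For all $u\in\mathbb R^3$, we obtain

$$(\xi_0^\top\eta)^2\|z-x\|^2\,\|u\|^2=\|\xi_0\|^2\|\eta\|^2\big(u^\top(z-x)\big)^2 .$$

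As quadratic forms in $u$, the left side has rank zero or three and the right side has rank one. This contradiction proves the claim.

*Step 5 (global rigidity):* Let $\boldsymbol q$ be generic, and let $\boldsymbol q'$ be equivalent to it. Then $\boldsymbol q$ satisfies Assumption 3.1 with $s=10$ and has no four coplanar points. By Lemma 3.3, for each $a\in\mathcal B$ there is a similarity $\Phi_a$ with $q_j'=\Phi_a(q_j)$ on $D_a\cup Y_a$.

Partition $\mathcal I^*$ into classes $\mathcal I_1,\dots,\mathcal I_r$ according to the value of $\Phi_a$. Let $m$ count the links of $\mathcal F$ that are supported in $\mathcal I^*$ but not in a single class. By tightness and (8),

$$m\ge8(|\mathcal I^*|-1)-\sum_{l=1}^r8(|\mathcal I_l|-1)=8(r-1). \tag{10}$$

After applying a similarity to $\boldsymbol q'$, we may assume that one of the $r$ maps is the identity. The coefficients of a similarity lie on a seven-dimensional variety defined over $\mathbb Q$. Hence the coefficients of all $r$ maps generate a field $K$ of transcendence degree at most $7(r-1)$.

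By Step 4, the nine coordinates of $\boldsymbol q$ belonging to any of the $m$ links satisfy a nonzero polynomial over $K$. So the coordinates of all $m$ links have transcendence degree at most $8m$ over $K$. The links are disjoint and $\boldsymbol q$ is generic, so these coordinates have transcendence degree $9m$ over $\mathbb Q$. Therefore

$$9m\le8m+7(r-1).$$

Together with (10), this forces $r=1$.

It follows that $\bigcup_{a\in\mathcal I^*}(D_a\cup Y_a)$ is globally fixed. Lemma 3.4 adds the observers of Step 3. For $a\in\mathcal B\setminus\mathcal I^*$, property (P2) then adds $D_a\cup Y_a$ through $Z_a$. Hence $(\mathcal G,\boldsymbol q)$ is GAR.

*Step 6 (infinitesimal rigidity):* We use the argument of Asimow and Roth [12]. Multiplying the row of $A_{\mathcal G}$ for $\alpha_{ijk}$ by $\|q_{ij}\|^3\|q_{ik}\|^3$ turns its entries into polynomials with integer coefficients. So the rank is maximal, and locally constant, at the generic point $\boldsymbol q$. Near $\boldsymbol q$, the equivalent configurations thus form a manifold of dimension $\dim\operatorname{Null}A_{\mathcal G}(\boldsymbol q)$. By Step 5, this dimension is at most seven. The similarity fields already provide seven dimensions, so $(\mathcal G,\boldsymbol q)$ is IAR. ∎

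## V. Worst-Case Configurations

Teams spread over a sphere show that both orders in Theorem 4.5 are optimal, and that the order of the camera count in Theorem 4.1 is optimal for fixed $s$.

**Theorem 5.1.** *(a)* For every $N\ge4$, there is a nonempty open set of configurations at which every feasible IAR graph has at least $2/(25\varphi^2)$ sensing robots. If $N\le1/(4\varphi^2)$, no feasible graph at these configurations has a sensing robot, so none is IAR.

*(b)* For fixed $\varphi$ and all sufficiently large $N$, there is a generic configuration at which every feasible IAR graph has at least $2/\sin^2\varphi$ sensing robots.

*Proof.* The configurations below have no three collinear robots. If such a framework is IAR, each free robot is observed by at least two sensing robots, since otherwise it could slide along a line of sight; see [1, Lemma 3.9]. Thus, with $k$ sensing robots,

$$2(N-k)\le k\max_i|\mathcal O_i|. \tag{11}$$

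*(a)* Choose $\delta>0$ with $4/N<\delta^2<4/(N-1)$. A ball of radius $\delta$ centered on $\mathbb S^2$ covers the fraction $\delta^2/4$ of the sphere. We can therefore choose $N$ points of $\mathbb S^2$ successively, at mutual distances greater than $\delta$.

Every triangle on these points has circumradius at most one. By the law of sines, each of its angles has sine greater than $\gamma=N^{-1/2}$. This property persists on an open set of configurations.

If $N\le1/(4\varphi^2)$, then $\gamma\ge2\varphi$, and no camera sees two robots. Otherwise, the caps of radius $\gamma/2$ around the directions $u_{ij}$, $j\in\mathcal O_i$, are disjoint and lie in a cap of radius $2\varphi$. By (1), $|\mathcal O_i|\le17\varphi^2N$. Since $2<8\varphi^2N$, inequality (11) gives $2N\le25\varphi^2Nk$.

*(b)* Let $\nu$ be the uniform probability measure on $\mathbb S^2$. A ray that leaves $x\in\mathbb S^2$ at angle $\psi<\pi/2$ to the inward normal meets the sphere again at distance $2\cos\psi$. There, a solid angle $d\omega$ covers the area $4\cos\psi\,d\omega$. Among closed cones $C$ with apex $x$ and half-angle $\varphi$, the covered area is thus largest for the one aimed along the normal. Hence

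$$\nu(C)\le\frac1\pi\int_0^\varphi2\pi\cos\psi\,\sin\psi\,d\psi=\sin^2\varphi. \tag{12}$$

Choose generic configurations whose empirical measures converge weakly to $\nu$, and whose largest distance to $\mathbb S^2$ tends to zero. For each $N$, take a camera cone that contains the most robots. Any subsequence has a further subsequence along which the apexes and axes converge, say to those of $C$. For each $\varepsilon>0$, the observed robots eventually lie in the closed $\varepsilon$-neighborhood of $C$. Weak convergence and (12), followed by $\varepsilon\to0$, give

$$\max_i|\mathcal O_i|\le(\sin^2\varphi+o(1))N$$

for all feasible graphs. For large $N$, inequality (11) therefore excludes every integer $k<2/\sin^2\varphi$. ∎

**Remark 5.2.** Part *(b)* is exact at $\varphi=\pi/2$. Two robots at maximum distance can each observe the whole team by aiming at one another. For generic positions and $N\ge10$, the computation in Step 1 of Lemma 3.3 shows that this graph is IAR. It is the two-observer graph of [1]. By part *(b)*, for every smaller $\varphi$ some generic teams need a third camera.

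**Remark 5.3.** For $\varphi<\pi/4$, no robot can be declared free before the positions are known. Place it far along the normal of a nearly flat cluster formed by the others. It never shares an image with a teammate, so it must use its own camera.

## VI. Conclusions

For generic teams in $\mathbb R^3$ with cameras of half-angle $\varphi$ and unlimited range, angle rigidity can always be achieved once $N$ exceeds a constant multiple of $\varphi^{-2}$. The worst-case number of sensing robots then has order $\varphi^{-2}$ as well. Hence the fraction of cameras that the approach of [1] can release tends to one as the team grows, for every fixed field of view.

The constants in the upper and lower bounds do not match. The constructions are centralized and use the positions, and they give no quantitative lower bound on $\lambda_8$. The trade-off between that eigenvalue and the number of cameras remains open. So does the question of whether Theorem 4.5 holds, with other constants, under Assumption 3.1 in place of genericity.
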